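# Optimal Noise Dependence in Low-Rank Matrix Recovery from Row-and-Column Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank-$r$ matrix from $k$ Gaussian combinations of its rows and $k$ Gaussian combinations of its columns, under arbitrary noise that is independent of the design. Let $z_i$ bound the $i$-th singular value of the two noise matrices. For $k\ge\max(4r,40)$, Wagner and Zuk proved the Frobenius error bound $O(\sqrt{r/k}\,z_1)$. We give an algorithm that knows nothing about the noise and, for $k\ge 2r$, has error
$$O\Big(\frac1k\Big[\sum_i\min(i,r)\,z_i^2\Big]^{1/2}\Big).$$
We prove that this rate is minimax optimal for every sequence $(z_i)$. It is never of larger order than the earlier bound, and can be smaller by a factor $\sqrt{rk}$. The guarantee extends to all $k\ge r$, with optimal dependence on $k-r$ for noise bounded in spectral or Frobenius norm. As a consequence, biased, heavy-tailed and arbitrarily correlated noise admits the same rate as i.i.d. Gaussian noise with the same second moments.

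**Keywords:** low-rank matrix recovery, row and column measurements, noisy sketches, minimax rates

## 1 Introduction

In the Gaussian Row-and-Column (GRC) model, an unknown matrix $X\in\mathbb R^{n_1\times n_2}$ is observed through
$$B^{(R)}=A^{(R)}X+Z^{(R)},\qquad B^{(C)}=XA^{(C)}+Z^{(C)}.\tag{1}$$
The design matrices $A^{(R)}\in\mathbb R^{k\times n_1}$ and $A^{(C)}\in\mathbb R^{n_2\times k}$ are independent, with i.i.d. $N(0,1)$ entries. The noise matrices $Z^{(R)},Z^{(C)}$ are arbitrary but do not depend on the design. The model describes noisy matrix-vector products and noisy two-sided sketches.

Wagner and Zuk [14] proposed the Singular Value Least Squares (SVLS) algorithm for this problem. Their main result [14, Theorem 3] states that if $X$ has rank $r$ and $k\ge\max(4r,40)$, then with probability at least $1-5e^{-ck}$,
$$\|X-\hat X\|_F\le C\sqrt{r/k}\,\big(\|Z^{(R)}\|_2+\|Z^{(C)}\|_2\big).\tag{2}$$

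This leaves two questions. (i) The bound treats all $k$ singular values of the noise as if they equalled the largest. This is far from true for a common offset, a few faulty measurements, or correlated errors. What is the correct dependence on the noise? (ii) Noiseless recovery needs only $k=r$. What is the correct error for $r\le k<4r$?

We answer both questions up to absolute constants. Put $z_i=\max\big(\sigma_i(Z^{(R)}),\sigma_i(Z^{(C)})\big)$ and $n=\max(n_1,n_2)$. For $k\ge2r$, the minimax error under any prescribed bounds on the $z_i$ has the order displayed in the abstract. For every $k\ge r$, our estimator satisfies, with probability at least $0.99$,
$$\|X-\hat X\|_F\le \frac{C\sqrt r}{k-r+1}\big(\|Z^{(R)}\|_F+\|Z^{(C)}\|_F\big),\tag{3}$$
and the factor in (3) is optimal. The table compares orders of error at a fixed confidence level.

| Setting | Bound (2) | This paper |
|---|---|---|
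| $k\ge4r$, noise of rank $j$, $z_1=1$ | $\sqrt{r/k}$ | $\sqrt{j\min(j,r)}/k$ |
| $k\ge 4r$, $z_i=1/i$ | $\sqrt{r/k}$ | $\sqrt{\log(2r)}/k$ |
| $k\ge4r$, only $\mathbb E Z_{ij}^2\le\tau^2$ is assumed | $\tau\sqrt{nr}$ | $\tau\sqrt{nr/k}$ |
| $r\le k<4r$, $z_1=1$ | not applicable | $r/(k-r+1)$ |

### 1.1 Prior Work

We compare earlier results by the noise they allow and by how much they amplify it.

Noiseless two-sided sketching of a general matrix was developed in [15, 4, 7, 11]. Epperly and Webber [5] recently gave sharp bounds for the resulting generalized Nyström approximation. These results concern the error caused by the trailing singular values of $X$. Our Theorem 1 contains such a term, of the order already known from this literature. Our contribution is the dependence on the noise.

Model (1) was considered by Fazel, Candès, Recht and Parrilo [6]. Ma, Stöger and Zhu [9] analyzed the estimator $B^{(C)}(A^{(R)}B^{(C)})^\dagger B^{(R)}$ for complex Gaussian designs. Their method needs no rank input, covers all $k\ge r$, and allows some dependence between noise and design. For large $k\ge4r$, their Frobenius bound has order $\sqrt{n_1-k}\,\|Z^{(C)}\|_F+\sqrt k\,\|Z^{(R)}\|_F$. In (3), both coefficients have order $\sqrt r/k$.

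Chen et al. [2, Theorems 3.1 and 3.2] proved perturbation bounds for generalized Nyström with noisy products. Suppose the noise energy is spread evenly over the measurements, and $j$ columns are used to find the range, with $2r<j<k/2$. Their bound then contains terms of order $\sqrt{r/(jk)}\,\|Z^{(C)}\|_F$ and $(\sqrt j/k)\|Z^{(R)}\|_F$. For noise matrices of equal norm, the best $j$ still loses a factor $(k/r)^{1/4}$ against (3).

Several ingredients of our method are borrowed.

- Its first two steps are SVLS with an enlarged rank.
- Learning the noise geometry from residuals is the idea of feasible generalized least squares [16].
- A separate sketch for a small core matrix is used in [12]. Subtracting off-diagonal blocks first is the peeling idea discussed in [2].
- Separate denoising of submatrices appears in [8], and blocks of dyadically growing size in [1].
- The analysis uses the splitting of a Gaussian matrix into independent parts, as in [7, 11].

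To our knowledge, the combination below, the rate it attains and the matching lower bounds are new.

## 2 Preliminaries and Notations

We write $\sigma_i(M)$ for the $i$-th largest singular value of $M$, $M_{(r)}$ for its rank-$r$ truncated SVD, and $M^\dagger$ for its pseudoinverse. Ties in an SVD are broken by a fixed measurable rule. The submatrix with rows $I$ and columns $J$ is $M_{IJ}$, and $M_{\bullet J}$ keeps all rows. If $U$ has orthonormal columns, then $P_U=UU^T$ and $P_U^\perp=I-P_U$. A *Gaussian matrix* has i.i.d. $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Throughout, $k\ge r\ge1$, and $X,Z^{(R)},Z^{(C)}$ are fixed. Random noise independent of the design is handled by conditioning. The matrix $X$ need not have low rank. We set
$$p=k-r+1,\qquad \theta=\|X-X_{(r)}\|_F,\qquad \|z\|_w^2=\sum_{i=1}^k\min\Big(r,\frac{ik}{p}\Big)z_i^2 .$$
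The algorithms use the integers
$$s=\lfloor (k-r)/10\rfloor,\qquad q=2s,\qquad m=r+q,\qquad \ell=5s,\qquad h=k-\ell .$$
They satisfy
$$10s+1\le p\le 10(s+1).\tag{4}$$

For the upper bounds we may assume $n_1,n_2\ge k$. Otherwise, pad $X$ and the observations with zeros, and pad the designs with fresh Gaussian entries. This preserves (1), $\theta$ and all the $z_i$.

**Definition 1.** For nonnegative random variables $\xi,\eta$, we write $\xi\prec\eta$ if there is an absolute constant $C$ such that
$$P\big(\xi>Ce^{Ct/p}\eta\big)\le e^{-t}\quad\text{for all }t\ge1 .$$

Replacing $t$ by $t+1$ changes only the constant. By the union bound, $\prec$ is therefore transitive and is preserved under a bounded number of sums and products, with no independence required. A relation that holds conditionally, with a uniform constant, also holds unconditionally. We often use $\sqrt t\le\sqrt p\,e^{t/p}$.

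### 2.1 Comparison to SVLS

SVLS returns one of two estimates. The first has its columns in the top-$r$ left singular subspace of $B^{(C)}$. The second has its rows in the top-$r$ right singular subspace of $B^{(R)}$. The next example shows that no sharper analysis of SVLS can give (3).

**Example 1.** Let $r=1$ and $X=e_2e_2^T/(4\sqrt k)$. Let each noise matrix have a $1$ in position $(1,1)$ and zeros elsewhere. The first row of $B^{(C)}$ has norm $1$. With probability at least $1-e^{-k/2}$, its second row has norm at most $1/2$. The top left singular vector $\hat u$ then has $|\hat u_2|\le1/2$, so
$$\|P_{\hat u}^\perp X\|_F\ge\sqrt3/(8\sqrt k).$$
The same holds on the other side. Thus SVLS has error at least $1/(5\sqrt k)$ with probability at least $1-2e^{-k/2}$, whereas (3) gives $C/k$.

## 3 Algorithms for Recovery of $X$

We first treat a small matrix that each of the two sets of measurements overdetermines. We then reduce the general problem to this case.

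### 3.1 Overdetermined Case

Suppose $s\ge1$, and that $M\in\mathbb R^{q\times q}$ is observed through
$$W=GM+F,\qquad Y=MH+E.\tag{5}$$
Here $G\in\mathbb R^{\ell\times q}$ and $H\in\mathbb R^{q\times\ell}$ are independent Gaussian matrices, and $E,F$ are fixed.

The error of $YH^\dagger$ is large only in the leading left singular directions of $E$. The error of $G^\dagger W$ is large only in the leading right singular directions of $F$. The residuals reveal these directions. In the corresponding bases, we use the first estimate roughly below the diagonal and the second above it.

For $0\le j\le\log_2q$, define
$$I_j=\{i\le q:2^j\le i<2^{j+1}\},\qquad J_j=I_0\cup\dots\cup I_j,\qquad J_{-1}=\emptyset .$$
The blocks $I_j\times J_j$ and $J_{j-1}\times I_j$ partition $\{1,\dots,q\}^2$.

**Algorithm 1.** Input: $G,H,W,Y$ and rank $r$.

1. Compute $M^{(C)}=YH^\dagger$ and $M^{(R)}=G^\dagger W$.
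2. Let $\Phi$ be the $q\times q$ matrix of left singular vectors of $Y-M^{(C)}H$. Let $\Psi$ be the $q\times q$ matrix of right singular vectors of $W-GM^{(R)}$. Order both by decreasing singular value.
3. Define $\Theta\in\mathbb R^{q\times q}$ block by block:
$$\Theta_{I_jJ_j}=\big((\Phi^TM^{(C)}\Psi)_{I_jJ_j}\big)_{(r)},\qquad \Theta_{J_{j-1}I_j}=\big((\Phi^TM^{(R)}\Psi)_{J_{j-1}I_j}\big)_{(r)} .$$
4. Output $\hat M=\Phi\Theta\Psi^T$.

### 3.2 General Case

Split the measurements on each side into two batches. The subscript $1$ refers to the first $h$ rows of $A^{(R)},B^{(R)},Z^{(R)}$ and the first $h$ columns of $A^{(C)},B^{(C)},Z^{(C)}$. The subscript $2$ refers to the remaining $\ell$.

The first batch locates a $q\times q$ block of $X$ on which both sides may be very noisy, and estimates everything outside it. The second batch estimates this block.

**Algorithm 2.** Input: $A^{(R)},A^{(C)},B^{(R)},B^{(C)}$ and rank $r$.

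1. Let $\hat U$ hold the top $m$ left singular vectors of $B_1^{(C)}$, and $\hat V$ the top $m$ right singular vectors of $B_1^{(R)}$.
2. Compute $\hat X^{(C)}=B_1^{(C)}(\hat V^TA_1^{(C)})^\dagger\hat V^T$ and $\hat X^{(R)}=\hat U(A_1^{(R)}\hat U)^\dagger B_1^{(R)}$.
3. Let $U_0$ hold the top $q$ left singular vectors of $B_1^{(C)}-\hat X^{(C)}A_1^{(C)}$. Let $V_0$ hold the top $q$ right singular vectors of $B_1^{(R)}-A_1^{(R)}\hat X^{(R)}$.
4. Set $\tilde X=\big(P_{U_0}^\perp\hat X^{(C)}\big)_{(r)}+\big(P_{U_0}\hat X^{(R)}P_{V_0}^\perp\big)_{(r)}$.
5. Obtain $\hat M$ from Algorithm 1 with
$$G=A_2^{(R)}U_0,\qquad W=(B_2^{(R)}-A_2^{(R)}\tilde X)V_0,$$
$$H=V_0^TA_2^{(C)},\qquad Y=U_0^T(B_2^{(C)}-\tilde XA_2^{(C)}).$$
6. Output $\hat X=(\tilde X+U_0\hat MV_0^T)_{(r)}$.

If $s=0$, then $P_{U_0}=P_{V_0}=0$ and step 5 is skipped. With all matrices kept in factored form, the cost is $O((n_1+n_2)k^2)$, the same order as computing the SVDs of the observations.

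## 4 Performance Guarantees

### 4.1 Upper Bounds

We begin with one lemma for each batch. They are proved in the Appendix, Sections 6.2 and 6.3.

**Lemma 1.** *In model (5), let $y_i=\max(\sigma_i(E),\sigma_i(F))$. For every $t\ge1$, with probability at least $1-e^{-t}$, the output of Algorithm 1 satisfies*
$$\|M-\hat M\|_F\le\frac{Ce^{Ct/p}}{p}\Big[\Big(\sum_{i\le q}\min(i,r)y_i^2\Big)^{1/2}+\sqrt t\,y_1\Big]+4\|M-M_{(r)}\|_F .$$

**Lemma 2.** *In Algorithm 2, let $D=X-P_{U_0}XP_{V_0}-\tilde X$ and $\bar z=(\sum_{i>s}z_i^2)^{1/2}$. Then $U_0^TDV_0=0$, and*
$$\|D\|_F\prec(\sqrt r\,\bar z+k\theta)/p .$$

Thus the $s$ largest singular values of the noise do not enter the error bound outside the small block. The two lemmas give our main result (proof in Section 6.4).

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k\ge r$, let $X,Z^{(R)},Z^{(C)}$ be any fixed matrices, and let $\hat X$ be the output of Algorithm 2 in model (1). For every $t\ge1$, with probability at least $1-e^{-t}$,*
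$$\|X-\hat X\|_F\le\frac{Ce^{Ct/p}}{p}\Big[\|z\|_w+\sqrt t\,z_1+k\,\|X-X_{(r)}\|_F\Big].\tag{6}$$

**Remark 1.** Let $\operatorname{rank}X\le r$. We always have $\|z\|_w\le\sqrt{rk}\,z_1$. For $k\ge2r$, taking $t=k$ in (6) therefore gives (2) with probability at least $1-e^{-k}$. Without noise, (6) gives exact recovery almost surely for all $k\ge r$, as in [14, Theorem 1].

**Corollary 1.** *Let $\operatorname{rank}X\le r\le k$. Then (3) holds with probability at least $0.99$. If the noise is random and independent of the design, and every entry has second moment at most $\tau^2$, then with probability at least $0.99$,*
$$\|X-\hat X\|_F\le C\tau\,\frac{\sqrt{nrk}}{k-r+1}.$$

The noise entries need not be centered or mutually independent.

### 4.2 Lower Bounds

The next theorem is proved in Section 6.5. The estimator in it may be randomized and may know all the parameters.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every estimator $\hat X$, whenever $k\ge r$ and $n_1,n_2\ge3k$.*

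*(a) For any $\zeta_1\ge\dots\ge\zeta_k\ge0$, there are $X$ of rank at most $r$ and fixed noise matrices with $z_i\le\zeta_i$ for all $i$, such that*
$$P\Big(\|X-\hat X\|_F\ge\frac ck\Big[\sum_i\min(i,r)\zeta_i^2\Big]^{1/2}\Big)\ge\frac14 .$$

*(b) If $n_1=n_2=n$ and the noise entries are i.i.d. $N(0,\tau^2)$, there is $X$ of rank at most $r$ such that*
$$P\big(\|X-\hat X\|_F\ge c\tau\sqrt{nrk}/p\big)\ge0.29 .$$

*(c) For any $\zeta>0$, there are $X$ of rank at most $r$ and fixed noise matrices with $z_1\le\zeta$, such that*
$$P\big(\|X-\hat X\|_F\ge c\zeta\sqrt{rk}/p\big)\ge\frac14 .$$

By (b), the rate in Corollary 1 is optimal even for white Gaussian noise. The noise matrices in (c) have Frobenius norm at most $\sqrt k\,\zeta$. Hence, for every $k\ge r$, both (3) and the spectral-norm bound $C\sqrt{rk}\,z_1/p$ implied by (6) are optimal.

If $k\ge2r$, then $k/2\le p\le k$. Theorem 1 and part (a) then give the following.

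**Corollary 2.** *Let $k\ge2r$, $n_1,n_2\ge3k$ and $\zeta_1\ge\dots\ge\zeta_k\ge0$. Consider all $X$ of rank at most $r$ and all fixed noise matrices with $z_i\le\zeta_i$. The smallest error that an estimator can guarantee on this class with probability $0.9$ is, up to absolute constants,*
$$\frac1k\Big[\sum_{i=1}^k\min(i,r)\,\zeta_i^2\Big]^{1/2}.$$
*Algorithm 2 attains it for all sequences $(\zeta_i)$, without knowing them.*

The same holds for $k\ge(1+\epsilon)r$, with constants depending on $\epsilon$.

## 5 Discussion

We determined how the singular values of the noise govern the accuracy of recovery in the GRC model. The improvement over SVLS comes from using the two sets of measurements in different places. A direction that is corrupted in the column measurements can largely be read from the row measurements, and conversely.

Some questions remain. When $k-r=o(r)$, we prove optimality for norm-bounded and for Gaussian noise, but not for each separate spectrum. Our noise classes bound both noise matrices by one sequence, and finer rates may hold when the two differ greatly. The algorithm takes $r$ as input, although (6) is valid for any choice of it. We did not optimize the constants or run simulations. It would also be interesting to find the analogous rate when actual rows and columns of $X$ are sampled.

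## 6 Appendix

### 6.1 Matrix Estimates

We use two unitarily invariant norms,
$$\|M\|_{F,r}=\|M_{(r)}\|_F,\qquad \|M\|_\diamond=\|M\|_2+\|M\|_F/\sqrt p .$$
With $\rho=\min(r,p)$, they satisfy
$$\|M\|_{F,r}\le\min\big(\sqrt r\|M\|_2,\|M\|_F\big)\le\sqrt\rho\,\|M\|_\diamond.\tag{7}$$

The first lemma is a standard property of the truncated SVD.

**Lemma 3.** *For any matrices $M,N$ of the same size,*
$$\|(M+N)_{(r)}-M\|_F\le3\|N\|_{F,r}+4\|M-M_{(r)}\|_F .$$

*Proof.* Put $N'=N+M-M_{(r)}$ and $\Delta=(M+N)_{(r)}-M_{(r)}$. By the Eckart–Young theorem, $\|N'-\Delta\|_F\le\|N'\|_F$. Since $\Delta$ has rank at most $2r$,
$$\|\Delta\|_F^2\le2\langle N',\Delta\rangle\le2\sqrt2\,\|N'\|_{F,r}\|\Delta\|_F .$$
The triangle inequality finishes the proof. ∎

We use the following known facts about a Gaussian matrix $\Gamma$.

**(G1)** If $f$ is a seminorm with $f(\cdot)\le\Lambda\|\cdot\|_F$, then for $t\ge1$,
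$$(\mathbb Ef(\Gamma)^t)^{1/t}\le\mathbb Ef(\Gamma)+C\Lambda\sqrt t .$$
This follows by integrating the concentration inequality $P(f(\Gamma)>\mathbb Ef(\Gamma)+\Lambda u)\le e^{-u^2/2}$ [7, Proposition 10.3].

**(G2)** For fixed $K,L$ [7, Proposition 10.1],
$$\mathbb E\|K\Gamma L\|_F^2=\|K\|_F^2\|L\|_F^2,\qquad \mathbb E\|K\Gamma L\|_2\le\|K\|_2\|L\|_F+\|K\|_F\|L\|_2 .$$

**(G3)** Let $\Gamma$ be $a\times b$ with $a\ge b$, and put $d=a-b+1$. Each diagonal entry of $(\Gamma^T\Gamma)^{-1}$ is distributed as $1/\chi_d^2$. Moreover, for $u\ge1$,
$$P\big(\|\Gamma^\dagger\|_2\ge ue\sqrt a/d\big)\le u^{-d}.$$
For $b\ge2$, see [3] and [7, Proposition A.3]. For $b=1$, the inequality follows from the Chernoff bound $P(\chi_d^2\le dx)\le(ex)^{d/2}$.

By (G1), (G2) and Markov's inequality, if $K$ is fixed and $\Gamma$ has $b$ columns, then
$$\|K\Gamma\|_F\prec(\sqrt b+\sqrt p)\|K\|_F.\tag{8}$$

The next lemma is a classical comparison of Haar and Gaussian matrices, in the spirit of [10].

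**Lemma 4.** *Let $O$ be a Haar orthogonal $a\times a$ matrix, $\Gamma$ an $a\times a$ Gaussian matrix, and $f$ as in (G1). For $t\ge1$, with probability at least $1-e^{-t}$,*
$$f(O)\le Ca^{-1/2}\big(\mathbb Ef(\Gamma)+\Lambda\sqrt t\big).$$

*Proof.* In the polar decomposition $\Gamma=O(\Gamma^T\Gamma)^{1/2}$, the factors are independent and $O$ is Haar. By invariance, $\mathbb E(\Gamma^T\Gamma)^{1/2}=\mu I$, where $\mu=\mathbb E\|\Gamma\|_*/a$ and $\|\cdot\|_*$ is the nuclear norm.

We have $\|\Gamma\|_F\ge a^{-1}\sum|\Gamma_{ij}|$ and $\|\Gamma\|_F^2\le\|\Gamma\|_*\|\Gamma\|_2$. Cauchy–Schwarz and (G2) therefore give
$$2a^2/\pi\le(\mathbb E\|\Gamma\|_F)^2\le a\mu\cdot2\sqrt a,$$
so $\mu\ge\sqrt a/\pi$. Jensen's inequality, conditional on $O$, gives $\mu^t\,\mathbb Ef(O)^t\le\mathbb Ef(\Gamma)^t$. Now apply (G1) and Markov's inequality. ∎

**Lemma 5.** *Let $H$ be a $b\times a$ Gaussian matrix with $p/10\le a-b+1\le p$, and let $\Pi=I-H^\dagger H$.*

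*(i) $\|H^\dagger\|_\diamond\prec\sqrt a/p$.*

*(ii) For any fixed $K$ with $a$ columns,*
$$\|KH^\dagger\|_\diamond\prec\|K\|_\diamond/\sqrt p,\qquad\|K\Pi\|_\diamond\prec\sqrt{p/a}\,\|K\|_\diamond .$$

*(iii) Let $S\in\mathbb R^{a\times q}$ be fixed with orthonormal columns, where $q\ge1$ and $a-b-q+1\ge p/10$. Then $1/\sigma_q(S^T\Pi)\prec\sqrt{a/p}$.*

*Proof.* (i) Put $d=a-b+1$. Taking $u=e^{t/d}$ in (G3) gives $\|H^\dagger\|_2\prec\sqrt a/p$.

Append three Gaussian columns to $H$ to obtain $H'$. Interlacing gives $\sigma_{i+3}(H')\le\sigma_i(H)$, and so
$$\|H^\dagger\|_F^2\le3\|H^\dagger\|_2^2+\|H'^\dagger\|_F^2 .$$
The last term is a sum of $b$ variables distributed as $1/\chi^2_{d'}$, where $d'=d+3\ge4$. The Chernoff bound gives $P(d'/(e\chi^2_{d'})\ge x)\le x^{-d'/2}$. Hence each summand has $L^{d'/4}$ norm at most $2e/d'$. By Minkowski's and Markov's inequalities,
$$P\big(\|H'^\dagger\|_F^2>2e\,(b/d')\,e^{4t/d'}\big)\le e^{-t}.$$
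Thus $\|H^\dagger\|_F\prec\sqrt{a/p}$, which proves (i).

(ii) For fixed $L$, consider the seminorm $f(\Gamma)=\|K\Gamma L\|_\diamond$. We may take $\Lambda=2\|K\|_2\|L\|_2$, and (G2) gives $\mathbb Ef(\Gamma)\le\sqrt p\,\|K\|_\diamond\|L\|_\diamond$. By Lemma 4,
$$\|KOL\|_\diamond\prec\sqrt{p/a}\,\|K\|_\diamond\|L\|_\diamond .$$
Replace $H$ by $HO^T$, with $O$ Haar and independent of $H$. This preserves the law of $H$, and turns $H^\dagger$ into $OH^\dagger$ and $\Pi$ into $O\Pi O^T$. Apply the last display conditionally on $H$, with $L=H^\dagger$ and with $L=\Pi$. Then use (i) and $\|\Pi\|_\diamond\le2$.

(iii) The matrix $\Pi$ is a uniformly random projection of rank $a-b$. Let $\Gamma$ be $a\times q$ Gaussian, and let $\Gamma_0$ consist of its first $a-b$ rows. By invariance, $\sigma_q(S^T\Pi)$ has the law of $\sigma_q(\Gamma_0(\Gamma^T\Gamma)^{-1/2})$. The reciprocal of the latter is at most $\|\Gamma_0^\dagger\|_2\|\Gamma\|_2$. By (G3), $\|\Gamma_0^\dagger\|_2\prec p^{-1/2}$. By (G1), (G2) and $p\le10a$, we have $\|\Gamma\|_2\prec\sqrt a$. ∎

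### 6.2 Proof of Lemma 1

Every block of $\Phi^TM_{(r)}\Psi$ has rank at most $r$. So the squared distances of the blocks of $\Phi^TM\Psi$ from the matrices of rank at most $r$ sum to at most $\|M-M_{(r)}\|_F^2$. Also, $M^{(C)}=M+EH^\dagger$ and $M^{(R)}=M+G^\dagger F$ almost surely. Applying Lemma 3 to each block gives
$$\|M-\hat M\|_F\le3\varepsilon_C+3\varepsilon_R+4\|M-M_{(r)}\|_F,$$
where
$$\varepsilon_C^2=\sum_j\|\Phi_{\bullet I_j}^TEH^\dagger\Psi_{\bullet J_j}\|_{F,r}^2,\qquad \varepsilon_R^2=\sum_j\|\Phi_{\bullet J_j}^TG^\dagger F\Psi_{\bullet I_j}\|_{F,r}^2 .$$
In $\varepsilon_R$ we enlarged $J_{j-1}$ to $J_j$. Transposing the problem exchanges the two quantities, so it suffices to bound $\varepsilon_C$.

Let $\Pi=I-H^\dagger H$. The residual $Y-M^{(C)}H$ equals $E\Pi$. Hence $\Phi$ is a function of $\Pi$, while $\Psi$ is a function of $G$.

Choose a fixed $S\in\mathbb R^{\ell\times q}$ with orthonormal columns such that $E=ESS^T$. Put
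$$\kappa=1/\sigma_q(S^T\Pi)\ge1,\qquad\beta=\kappa\|H^\dagger\|_2 .$$
We have $\ell-q+1=3s+1$ and $\ell-2q+1=s+1$. By (4), Lemma 5 applies with $(a,b)=(\ell,q)$. Since $\ell\le p$, it gives $\beta\prec p^{-1/2}$.

For every vector $x$, we have $\|x^TE\|\le\kappa\|x^TE\Pi\|$. The matrices $K_j=\Phi_{\bullet I_j}^TEH^\dagger$ therefore satisfy
$$\|K_j\|_2\le\beta\,\|\Phi_{\bullet I_j}^TE\Pi\|_2=\beta\,\sigma_{2^j}(E\Pi)\le\beta\,y_{2^j}.\tag{9}$$

Let $O$ be an independent Haar $q\times q$ matrix. Replacing $H$ by $O^TH$ preserves its law, leaves $\Pi,\Phi,\Psi$ unchanged, and turns $H^\dagger$ into $H^\dagger O$. Thus $\varepsilon_C$ has the law of $f(O)$, where
$$f(\Gamma)=\Big(\sum_j\|K_j\Gamma\Psi_{\bullet J_j}\|_{F,r}^2\Big)^{1/2}.$$

Condition on $G$ and $H$. Then $f$ is a seminorm. Since the sets $I_j$ are disjoint,
$$f(\Gamma)\le\|EH^\dagger\Gamma\|_F\le\beta y_1\|\Gamma\|_F .$$
The matrix $K_j$ has at most $2^j$ rows, and $|J_j|<2^{j+1}$. For Gaussian $\Gamma$, (G1), (G2) and (9) give
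$$\mathbb E\|K_j\Gamma\Psi_{\bullet J_j}\|_2^2\le C\,2^j\beta^2y_{2^j}^2 .$$
Consequently,
$$\mathbb Ef(\Gamma)^2\le C\beta^2\sum_j\min(2^j,r)\,2^j\,y_{2^j}^2\le C\beta^2\sum_{i\le q}\min(i,r)\,y_i^2 .$$
The last step compares the $j$-th term with the terms $2^{j-1}<i\le2^j$.

Now apply Lemma 4 with $a=q$, noting that $q\ge s+1\ge p/10$. Together with $\beta\prec p^{-1/2}$ and a union bound, this proves the lemma. ∎

### 6.3 Proof of Lemma 2

Truncation does not enlarge a column space or a row space. Hence $U_0^T\tilde XV_0=0$, and so $U_0^TDV_0=0$.

For any matrix $N$, write $\operatorname{tail}(N)=\|N-N_{(s)}\|_F$ and $N^\flat=N-N_{(q)}$. Since $q=2s$, we have $\|N^\flat\|_F\le\operatorname{tail}(N)$ and $\|N^\flat\|_2\le\operatorname{tail}(N)/\sqrt{s+1}$. By (4),
$$\|N^\flat\|_\diamond\le5\operatorname{tail}(N)/\sqrt p.\tag{10}$$
Also, $\operatorname{tail}(N+N')\le\operatorname{tail}(N)+\|N'\|_F$, and every submatrix of a noise matrix has tail at most $\bar z$.

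Put $\gamma=\sqrt{k/p}$. Since $p\le k\le r+p$,
$$\gamma\ge1,\qquad\sqrt{\rho k}/p\le\gamma,\qquad\gamma^2\rho\le2r.\tag{11}$$

**Step 1: $\hat V$ captures the row space of $X$.** We show that
$$\|XP_{\hat V}^\perp\|_F\prec\sqrt\rho\,\bar z/p+\gamma\theta.\tag{12}$$

Let $U$ hold the top $r$ left singular vectors of $X$. Then
$$B_1^{(R)}=(A_1^{(R)}U)\,U^TX+F_1,\qquad F_1=Z_1^{(R)}+A_1^{(R)}P_U^\perp X .$$
The matrix $F_1$ is independent of the Gaussian matrix $A_1^{(R)}U$. By (8), $\operatorname{tail}(F_1)\prec\bar z+\sqrt k\,\theta$.

Condition on $F_1$. Choose $N\in\mathbb R^{(h-q)\times h}$ with orthonormal rows such that $N(F_1)_{(q)}=0$. Then $G_1=NA_1^{(R)}U$ is an $(h-q)\times r$ Gaussian matrix, and
$$NB_1^{(R)}=G_1U^TX+NF_1^\flat.\tag{13}$$
Let $\Pi'=I-G_1G_1^\dagger$. By (13),
$$B_1^{(R)}=(I-N^T\Pi'N)B_1^{(R)}+N^T\Pi'NF_1^\flat .$$
The projection $I-N^T\Pi'N$ has rank $q+r=m$. Therefore
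$$\|B_1^{(R)}P_{\hat V}^\perp\|_2=\sigma_{m+1}(B_1^{(R)})\le\|\Pi'NF_1^\flat\|_2 .$$
Multiplying (13) by $G_1^\dagger$ on the left and by $P_{\hat V}^\perp$ on the right gives
$$\|U^TXP_{\hat V}^\perp\|_\diamond\le\|G_1^\dagger\|_\diamond\,\|\Pi'NF_1^\flat\|_2+\|G_1^\dagger NF_1^\flat\|_\diamond .$$

Lemma 5 applies to $G_1^T$ with $a=h-q$ and $b=r$, because $a-b+1=p-7s$. Its parts (i) and (ii), together with (10), give
$$\|U^TXP_{\hat V}^\perp\|_\diamond\prec\Big(\frac{\sqrt a}{p}\sqrt{\frac pa}+\frac1{\sqrt p}\Big)\|F_1^\flat\|_\diamond\prec\frac{\operatorname{tail}(F_1)}{p}.$$
The matrix on the left has rank at most $r$. Using (7) and removing the conditioning, we get
$$\|XP_{\hat V}^\perp\|_F\prec\theta+\sqrt\rho\,(\bar z+\sqrt k\,\theta)/p .$$
By (11), this proves (12).

**Step 2: $U_0$ captures the leading noise directions.** Condition on $A_1^{(R)}$, which fixes $\hat V$. Write
$$B_1^{(C)}=X\hat VH_1+E_1,\qquad H_1=\hat V^TA_1^{(C)},\qquad E_1=Z_1^{(C)}+XP_{\hat V}^\perp A_1^{(C)} .$$
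The matrix $H_1$ is $m\times h$ Gaussian and independent of $E_1$. By (8),
$$\operatorname{tail}(E_1)\prec\bar z+\sqrt k\,\|XP_{\hat V}^\perp\|_F.\tag{14}$$
With $\Pi=I-H_1^\dagger H_1$, we have
$$\hat X^{(C)}-X=-XP_{\hat V}^\perp+E_1H_1^\dagger\hat V^T,\qquad B_1^{(C)}-\hat X^{(C)}A_1^{(C)}=E_1\Pi.\tag{15}$$

Condition also on $E_1$. Write $(E_1)_{(q)}=KS^T$, where $S\in\mathbb R^{h\times q}$ has orthonormal columns. If $q=0$, the terms involving $K$ and $S$ below are absent. We have $h-m+1=p-7s$ and $h-m-q+1=p-9s\ge p/10$, so Lemma 5 applies to $H_1$ and $S$.

The truncated SVD is optimal in both the spectral and the Frobenius norm, and $KS^T\Pi$ has rank at most $q$. The definition of $U_0$ therefore gives $\|P_{U_0}^\perp E_1\Pi\|_\diamond\le\|E_1^\flat\Pi\|_\diamond$. Hence
$$\|P_{U_0}^\perp KS^T\Pi\|_\diamond\le2\|E_1^\flat\Pi\|_\diamond .$$
Multiply on the right by $(S^T\Pi)^\dagger$ and use Lemma 5(ii) and (iii):
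$$\|P_{U_0}^\perp K\|_\diamond\le\frac{2\|E_1^\flat\Pi\|_\diamond}{\sigma_q(S^T\Pi)}\prec\|E_1^\flat\|_\diamond .$$
Since $\|S\|_\diamond\le2$, Lemma 5(ii) and (10) now give
$$\|P_{U_0}^\perp E_1H_1^\dagger\|_\diamond\le\|P_{U_0}^\perp K\|_\diamond\|S^TH_1^\dagger\|_2+\|E_1^\flat H_1^\dagger\|_\diamond\prec\frac{\operatorname{tail}(E_1)}{p}.\tag{16}$$
The matrix $U_0$ depends on $H_1$, but Lemma 5 was applied only to $S$ and $E_1^\flat$, which are fixed under the conditioning.

**Step 3: combining the bounds.** By (7), (11), (12) and (14)–(16),
$$\begin{aligned}\|P_{U_0}^\perp(\hat X^{(C)}-X)\|_{F,r}&\prec\sqrt\rho\,\bar z/p+\gamma\|XP_{\hat V}^\perp\|_F\\&\prec\gamma\sqrt\rho\,\bar z/p+\gamma^2\theta\ \prec\ (\sqrt r\,\bar z+k\theta)/p .\end{aligned}$$
Steps 1–3 of Algorithm 2 are symmetric under transposition. The same bound therefore holds for $\|(\hat X^{(R)}-X)P_{V_0}^\perp\|_{F,r}$, and left multiplication by $P_{U_0}$ does not increase this norm.

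Finally,
$$D=\big[P_{U_0}^\perp X-(P_{U_0}^\perp\hat X^{(C)})_{(r)}\big]+\big[P_{U_0}XP_{V_0}^\perp-(P_{U_0}\hat X^{(R)}P_{V_0}^\perp)_{(r)}\big].$$
Both $P_{U_0}^\perp X$ and $P_{U_0}XP_{V_0}^\perp$ lie within Frobenius distance $\theta$ of a matrix of rank at most $r$. Applying Lemma 3 to each bracket completes the proof. ∎

### 6.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For $i>s$, (4) gives $ik/p\ge k/10\ge r/10$. Thus $r\bar z^2\le10\|z\|_w^2$, and Lemma 2 yields
$$\|D\|_F\prec(\|z\|_w+k\theta)/p.\tag{17}$$

Let $M=U_0^TXV_0$. Then $X=\tilde X+U_0MV_0^T+D$ and $\|M-M_{(r)}\|_F\le\theta$. By Lemma 3,
$$\|X-\hat X\|_F\le3\|D\|_F+3\|M-\hat M\|_F+4\theta.\tag{18}$$
If $s=0$, the middle term is absent and the theorem follows. Assume $s\ge1$.

Condition on the first batch, which fixes $U_0,V_0,M$ and $D$. The inputs in step 5 satisfy (5) with
$$E=U_0^T(Z_2^{(C)}+DA_2^{(C)}),\qquad F=(Z_2^{(R)}+A_2^{(R)}D)V_0 .$$
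Because $U_0^TDV_0=0$, the matrix $E$ depends only on $P_{V_0}^\perp A_2^{(C)}$, and $F$ depends only on $A_2^{(R)}P_{U_0}^\perp$. Hence $G$ and $H$ are independent Gaussian matrices, independent of $(E,F)$. We may therefore apply Lemma 1 conditionally on $(E,F)$.

Let $\eta^2=\|DA_2^{(C)}\|_F^2+\|A_2^{(R)}D\|_F^2$. By (8), $\eta\prec\sqrt p\,\|D\|_F$. Mirsky's inequality states that
$$\sum_i\big(\sigma_i(N+N')-\sigma_i(N)\big)^2\le\|N'\|_F^2 .$$
It shows that $y_i\le z_i+\epsilon_i$ for some $\epsilon_i\ge0$ with $\sum_i\epsilon_i^2\le\eta^2$. Consequently,
$$\Big(\sum_{i\le q}\min(i,r)y_i^2\Big)^{1/2}+\sqrt t\,y_1\le\|z\|_w+\sqrt t\,z_1+(\sqrt q+\sqrt t)\,\eta .$$
Moreover, $(\sqrt q+\sqrt t)\eta/p\le2e^{t/p}\eta/\sqrt p$, and $\eta/\sqrt p\prec\|D\|_F$. Combining Lemma 1 with (17) and (18), by a union bound over a bounded number of events, gives (6). ∎

*Proof of Corollary 1.* We have
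$$z_1^2\le\|z\|_w^2\le r\big(\|Z^{(R)}\|_F^2+\|Z^{(C)}\|_F^2\big).$$
Taking $t=6$ in (6) gives (3) with probability above $0.995$. For random noise, the sum of the two squared norms has mean at most $2nk\tau^2$. By Markov's inequality, it is at most $400nk\tau^2$ with probability at least $0.995$. ∎

### 6.5 Proof of Theorem 2

**Part (a).** We use Assouad's method [13, Chapter 2]. We may assume $\zeta_1>0$.

Let $\Gamma,\Gamma'$ be independent $k\times k$ Gaussian matrices. Let the first $k$ rows of $Z^{(C)}$ be $\operatorname{diag}(\zeta)\Gamma/(6\sqrt k)$, and the first $k$ columns of $Z^{(R)}$ be $\Gamma'\operatorname{diag}(\zeta)/(6\sqrt k)$. All other noise entries are zero. Since $P(\|\Gamma\|_2>6\sqrt k)\le e^{-8k}$, the constraints $z_i\le\zeta_i$ all hold except with probability less than $0.001$.

Let $\mathcal J=\{(i,j):\zeta_i>0,\ j\le\min(i,r)\}$. For $(i,j)\in\mathcal J$, set $X_{ij}=\xi_{ij}\zeta_i/(50k)$, where the $\xi_{ij}$ are independent uniform signs. Set all other entries to zero. Then $X$ has at most $r$ nonzero columns, and
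$$\|X\|_F^2=\frac1{(50k)^2}\sum_i\min(i,r)\zeta_i^2 .$$

Given the design, flipping $\xi_{ij}$ has two effects.

- The mean of row $i$ of $B^{(C)}$ shifts by $\pm\zeta_iA^{(C)}_{j\bullet}/(25k)$. The noise variance in this row is $\zeta_i^2/(36k)$.
- The mean of column $j$ of $B^{(R)}$ shifts by $\pm\zeta_iA^{(R)}_{\bullet i}/(25k)$. The noise variance in this column is $\zeta_j^2/(36k)\ge\zeta_i^2/(36k)$.

Averaging over the design, the Kullback–Leibler divergence between the two joint laws of design and data is at most $36/625$. By Pinsker's inequality, their total variation distance is less than $1/5$. Hence $P(\xi_{ij}\hat X_{ij}\le0)\ge2/5$ for every $(i,j)\in\mathcal J$.

Define
$$\omega=\|X\|_F^{-2}\sum_{(i,j)\in\mathcal J}X_{ij}^2\,\mathbf 1\{\xi_{ij}\hat X_{ij}\le0\}.$$
Then $0\le\omega\le1$ and $\mathbb E\omega\ge2/5$, so $P(\omega\ge1/10)\ge1/3$. Also, $\|X-\hat X\|_F^2\ge\omega\|X\|_F^2$. Discard the event on which the noise constraints fail, and average over the signs and the noise. This gives a fixed admissible triple $(X,Z^{(R)},Z^{(C)})$ with the stated property.

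**Part (b).** By scaling, take $\tau=1$. We first prove the bound on a tangent space of the rank-$r$ matrices, and then transfer it.

Let $n'=n-r$. Let $\mathcal T$ be the space of $n\times n$ matrices
$$\Delta=\begin{pmatrix}\Delta_{11}&\Delta_{12}\\ \Delta_{21}&0\end{pmatrix},\qquad\Delta_{11}\in\mathbb R^{r\times r}.$$
Partition the designs accordingly, as $A^{(R)}=(G\ \ G')$ and $A^{(C)}=\binom{H}{H'}$. The Fisher information $\mathcal I$ on $\mathcal T$ has the quadratic form
$$\|G\Delta_{11}+G'\Delta_{21}\|_F^2+\|G\Delta_{12}\|_F^2+\|\Delta_{11}H+\Delta_{12}H'\|_F^2+\|\Delta_{21}H\|_F^2.\tag{19}$$
It is almost surely positive definite. We claim that, with probability at least $0.95$,
$$\operatorname{tr}\mathcal I^{-1}\ge v:=c\,nrk/p^2.\tag{20}$$

First consider the $n'r$ coordinates of $\Delta_{21}$. Each corresponding diagonal entry of $\mathcal I$ has mean $2k$, and $(\mathcal I^{-1})_{ii}\ge1/\mathcal I_{ii}$. By Cauchy–Schwarz and Markov's inequality, $\operatorname{tr}\mathcal I^{-1}\ge n'r/(200k)$ with probability at least $0.99$.

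Next, for $M\in\mathbb R^{r\times r}$, take
$$\Delta_{11}=M,\qquad\Delta_{21}=-G'^\dagger GM,\qquad\Delta_{12}=-MHH'^\dagger .$$
Since $n'\ge k$, the first and third terms of (19) vanish. The other two sum to at most $\alpha\|GMH\|_F^2$, where $\alpha=\|G'^\dagger\|_2^2+\|H'^\dagger\|_2^2$. Also, $\|\Delta\|_F\ge\|M\|_F$.

By the Courant–Fischer theorem, for $i\le r^2$, the $i$-th smallest eigenvalue of $\mathcal I$ is at most $\alpha$ times the $i$-th smallest eigenvalue of the map $M\mapsto G^TGMHH^T$. Therefore
$$\operatorname{tr}\mathcal I^{-1}\ge\|G^\dagger\|_F^2\,\|H^\dagger\|_F^2/\alpha .$$

By (G3), $\|G^\dagger\|_F^2$ is a sum of $r$ reciprocals of $\chi_p^2$ variables. By Cauchy–Schwarz and Markov's inequality, it is at least $r/(100p)$ with probability at least $0.99$. The same holds for $H$. Since $n'-k\ge n/3$, (G3) also shows that each of $\|G'^\dagger\|_2$ and $\|H'^\dagger\|_2$ is at most $C/\sqrt n$ with probability at least $0.99$.

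On the intersection of these five events,
$$\operatorname{tr}\mathcal I^{-1}\ge cn\max(r/k,\ r^2/p^2).$$
This implies (20), because $p\ge k/2$ or $r\ge k/2$.

Now draw $\Delta\sim N(0,\nu^2I)$ on $\mathcal T$. Generate the data from $X_\lambda^0=\lambda\operatorname{diag}(I_r,0)+\Delta$, where $\lambda$ is known. The posterior of $\Delta$ is Gaussian, with covariance $\Sigma=(\mathcal I+\nu^{-2}I)^{-1}$. By (20) and monotone convergence, we can fix $\nu$ so that $\operatorname{tr}\Sigma\ge v/2$ with probability at least $0.94$.

For $g\sim N(0,\Sigma)$, we have $\mathbb E\|g\|^4\le3(\operatorname{tr}\Sigma)^2$. The Paley–Zygmund inequality gives
$$P\big(\|g\|^2\ge\operatorname{tr}\Sigma/100\big)\ge0.99^2/3 .$$
By Anderson's inequality, shifting $g$ cannot decrease this probability. Put $\varepsilon=\sqrt{v/200}$. For every $\lambda$ and every estimator, we obtain
$$P\big(\|\hat X-X^0_\lambda\|_F\ge\varepsilon\big)\ge0.94\cdot0.99^2/3>0.3.\tag{21}$$

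Finally, obtain $X_\lambda$ from $X_\lambda^0$ by replacing its zero block with $\Delta_{21}(\lambda I+\Delta_{11})^{-1}\Delta_{12}$. For each $\lambda$, this matrix has rank $r$ almost surely. As $\lambda\to\infty$, we have $X_\lambda-X_\lambda^0\to0$ almost surely.

Given $\Delta$ and the design, the data generated by $X_\lambda$ and by $X_\lambda^0$ are Gaussian with identity covariance, and the difference of their means tends to zero. By dominated convergence, the total variation distance between the two joint laws of $\Delta$, design and data tends to zero.

For large $\lambda$ and data generated by $X_\lambda$, (21) therefore gives
$$P\big(\|\hat X-X_\lambda\|_F\ge\varepsilon/2\big)>0.29 .$$
Averaging over $\Delta$ yields a fixed $X$ as required.

**Part (c).** Let $X$ vanish outside its leading $3k\times3k$ block. Let $Z^{(C)}$ vanish outside its first $3k$ rows, and $Z^{(R)}$ outside its first $3k$ columns. The unused design entries are independent of everything else and only randomize the estimator.

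Apply (b) with $n=3k$ and $\tau=\zeta/(7\sqrt k)$. For some fixed $X$, the error is at least $c\zeta\sqrt{rk}/p$ with probability at least $0.29$. A $3k\times k$ Gaussian matrix has spectral norm above $7\sqrt k$ with probability at most $e^{-8k}$. Hence $z_1\le\zeta$ except with probability less than $0.001$. Discarding this event and averaging over the noise gives fixed noise matrices with the stated property. ∎
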